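# The Price of Fairness in Linear and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-mean regret of a learning algorithm is the gap between the optimal mean reward and the $p$-mean of the expected rewards that it gives to $T$ successive agents. It equals average regret at $p=1$ and Nash regret at $p=0$, and it weighs the worst-off agents more heavily as $p=-q$ becomes negative. We give a black-box reduction from $p$-mean regret to average regret for general stochastic decision problems. With it we determine, up to logarithmic factors and for every fixed $q\ge0$, the minimax $p$-mean regret of linear and contextual bandits with rewards in $[0,1]$.

For linear bandits in dimension $d$, the rate is $d/\sqrt T+d^q/T$, so fairness is free exactly when $p\ge-2$. For contextual bandits with $k$ actions and a large class of $N$ policies, it is $\sqrt{k\log N/T}+k^{1+q}\log N/T$, so fairness is free exactly when $p\ge0$. For linear bandits with sub-Gaussian noise, we improve the best known exponent of $d$ for every $p<0$, and obtain the optimal exponent when $p\ge-1$ or $p\le-3$. The algorithms do not need to know $p$.

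## 1 Introduction

An algorithm that learns while serving a stream of people makes the early arrivals pay for knowledge that benefits the later ones. Average regret ignores how this cost is shared. Barman, Khan, Maiti and Sawarni [BKMS22] proposed to treat each round as an agent and to judge the algorithm by a welfare function of the agents' expected rewards. For Nash social welfare, the geometric mean, they showed that $k$-armed bandits admit essentially the same regret as for the arithmetic mean.

Their paper raises three broader questions. Can such guarantees be deduced from bounds on average regret? Do they extend to linear and contextual bandits? What happens for the generalized $p$-means, which run from utilitarian welfare at $p=1$ to egalitarian welfare as $p\to-\infty$ [Mou04]? Together these ask how much fairness a learner can afford before learning becomes harder.

For independent arms with sub-Gaussian noise, the answer was found recently: at $p=-q$ the minimax regret is of order $\sqrt{k^{\max\{1,q\}}/T}$, up to logarithms [SDC26]. For linear bandits, the best known bound is $\widetilde O(d^{1+q/2}/\sqrt T)$ [SPC26]. It is optimal at $q=0$, but it charges a polynomial factor for any step beyond Nash welfare. We know of no earlier bound for contextual bandits with a general policy class.

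**Our Results and Techniques.** The table lists the rates at $p=-q$. Logarithmic factors and the trivial cap of $1$ are omitted.

| Setting | Previous bound | This work | Tight? |
|---|---|---|---|
| Linear, rewards in $[0,1]$, all $q\ge0$ | $d^{1+q/2}/\sqrt T$ | $d/\sqrt T+d^q/T$ | yes |
| Linear, sub-Gaussian, $q\le1$ | $d^{1+q/2}/\sqrt T$ | $d/\sqrt T$ | yes |
| Linear, sub-Gaussian, $1<q<3$ | $d^{1+q/2}/\sqrt T$ | $d^{(q+3)/4}/\sqrt T$ | within $d^{1/4}$ |
| Linear, sub-Gaussian, $q\ge3$ | $d^{1+q/2}/\sqrt T$ | $d^{q/2}/\sqrt T$ | yes |
| Contextual, rewards in $[0,1]$, all $q\ge0$ | none known | $\sqrt{\frac{k\log N}T}+\frac{k^{1+q}\log N}T$ | yes, if $\log N\gtrsim\log^2k$ |

Call an exponent $p$ *free* if, at every horizon, the minimax $p$-mean regret is within logarithmic factors of the minimax average regret. With rewards in $[0,1]$, the free exponents are $p\ge-2$ for linear bandits and $p\ge0$ for contextual bandits. In the linear case, the term $d^q/T$ is already forced by the first agent, who must be served without any data. Thus treating all later agents fairly adds nothing further to the rate.

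The starting point is a reduction (Theorem 1). It combines any regret minimizer with an *explorer*, whose task is to secure a growing fraction of the optimal reward. Even a trivial explorer gives a general result. If some fixed random decision always earns a $1/\kappa$ fraction of the optimum, then an average regret bound becomes a Nash regret bound at the cost of a factor $O(\log 2\kappa)$. This applies, for example, to episodic reinforcement learning.

The main technical contribution is the explorer for linear bandits (Theorem 2). Without data one can secure a fraction of order $1/d$ of the optimum, while a constant fraction can require order $d^2$ samples. The analysis in [SPC26] uses the guarantee $1/d$ throughout this period. We show that partial progress is always possible: with bounded rewards and optimal mean $\mu$, about $\lambda^2d^2/\mu$ samples secure a fraction $\lambda$, up to logarithms.

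The reason is geometric. Suppose that the centroid of the convex hull of the arms earns only a fraction $a$ of the optimum. Since mean rewards are nonnegative, a list of $\exp(\widetilde O(ad))$ arms, fixed in advance, must then contain a good arm (Lemma 5). So the worse uninformed play is, the less there is to learn. The proof uses the $MM^*$ estimate for non-symmetric convex bodies of Bizeul and Klartag [BK25].

**Additional Related Work.** For independent arms, $p$-mean regret was studied in [KJBT25, SPC25] before the tight result of [SDC26]. Nash regret for linear bandits was introduced in [SPB23], and its optimal dependence on $d$ is due to [SPC26]. The frameworks of [SPC25, SPC26] follow an exploration phase with a confidence-based algorithm for the model at hand. Our reduction uses only the regret guarantee of the base algorithm. Trajectory-wise Nash regret [Gho26] is a different objective from the ex ante one considered here.

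Several ingredients have precedents. Ending exploration at a threshold of accumulated reward comes from [BKMS22], and mixing an optimal design with a central distribution comes from [SPB23]. Protecting exploratory pulls with a good arm, and the needle-in-a-haystack lower bound, appear in [SDC26]. We also use replay of a random past decision [BMS09], subsampling of arms [KJ20], and robust estimation under an optimal design [CKJ21].

## 2 Notation and Preliminaries

A decision problem has a set $\Pi$ of decisions. An unknown instance assigns to each $\pi\in\Pi$ the law of a reward, possibly with side observations. The mean reward is $f(\pi)\ge0$, and the optimal mean is $\mu=\max_\pi f(\pi)\in(0,1]$. In each round $t\le T$, the algorithm chooses a decision $I_t$ and receives a fresh sample from its law. The horizon $T$ is known.

We consider two noise models, and define a time scale $\nu$ for each.

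- In the *bounded* model, rewards lie in $[0,1]$, and $\nu=1/\mu$.
- In the *sub-Gaussian* model, each reward minus its mean is $1$-sub-Gaussian, and $\nu=1/\mu^2$.

Agent $t$ has value $v_t=\mathbb E[f(I_t)]$. The $p$-mean regret at $p=-q\le0$ is
$$
R_{T,q}=\mu-\Big(\frac1T\sum_{t=1}^Tv_t^{-q}\Big)^{-1/q}\quad(q>0),\qquad R_{T,0}=\mu-\Big(\prod_{t=1}^Tv_t\Big)^{1/T}.
$$
It is at least the average regret $\mu-\frac1T\sum_tv_t$. For $p\in(0,1)$, the regret lies between average regret and $R_{T,0}$, so it suffices to treat $q\ge0$.

The letters $C,c$ denote positive absolute constants, and $C_q,c_q$ depend only on $q$. Their values may change between occurrences. Define $\varphi_q(y)=\int_1^yz^{q-1}\,dz$. Comparing integrands gives, for $y\ge1$,
$$
1-\frac1y\le\varphi_q(y)\le y^{q+1}\Big(1-\frac1y\Big),\qquad \varphi_q(y)\le y^q\log y. \tag{1}
$$

**Claim 1.** *(a) We have $R_{T,q}\le\frac\mu T\sum_t\varphi_q(\mu/v_t)$.*

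*(b) Let $n\le T$ and $y\ge2$. If the average of $v_1,\dots,v_n$ is at most $\mu/y$, then $R_{T,q}\ge c_q\,\mu\min\{1,ny^q/T\}$.*

*Proof.* Both parts are immediate if some $v_t=0$. Otherwise let $W=\mu-R_{T,q}$. By definition,
$$\Phi:=\frac1T\sum_t\varphi_q(\mu/v_t)=\varphi_q(\mu/W).$$
The first inequality in (1) gives (a). The second gives $R_{T,q}\ge2^{-q-1}\mu\Phi$ whenever $W\ge\mu/2$. Hence $R_{T,q}\ge2^{-q-1}\mu\min\{1,\Phi\}$ in all cases. The map $v\mapsto\varphi_q(\mu/v)$ is convex, decreasing and nonnegative on $(0,\mu]$. So in (b) we have $\Phi\ge\frac nT\varphi_q(y)\ge\frac nT(y/2)^q\log2$. ∎

## 3 A Reduction to Average Regret

Algorithm 1 has two components, which never share data.

The *base algorithm* chooses decisions $\pi_1,\pi_2,\dots$. Write $\Delta_n=\mu-\mathbb E[f(\pi_n)]$ and $\mathrm{Reg}(n)=\sum_{j\le n}\Delta_j$. We are given a number $h\ge1$ such that, on every instance,
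$$
\mathrm{Reg}(n)\le\frac{n\mu}8+h\qquad\text{for all }n\le T. \tag{2}
$$
In the sub-Gaussian model we also require $h\ge\sqrt T$. Any worst-case bound on $\mathrm{Reg}(T)$ satisfies (2).

The *explorer* names, at its $n$th step, a probe $e_n$ and a recommendation $\widehat\pi_n$. It bases them on the outcomes of its first $n-1$ probes. Its *learning curve* is $\beta_n=\mathbb E[f(\widehat\pi_n)]/\mu$.

> **Algorithm 1: Explore and Replay**
>
> Divide the rounds into blocks of four, truncating the last block if needed. The explorer is initially active. In block $n$:
>
> 1. Obtain $\pi_n$ from the base algorithm.
> 2. Draw an integer $J$ uniformly from $(n/2,n]$ and set $\widetilde\pi_n=\pi_J$.
> 3. If the explorer is active, form the list $(\pi_n,\widetilde\pi_n,e_n,\widehat\pi_n)$. Otherwise form $(\pi_n,\widetilde\pi_n,\widetilde\pi_n,\widetilde\pi_n)$.
> 4. Play the list in uniformly random order. Give the outcome of the entry $\pi_n$ to the base algorithm, and that of $e_n$, if played, to the explorer.
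> 5. Let $S_n$ be the total reward given to the base algorithm so far. If $S_n\ge16h$, deactivate the explorer permanently.

**Theorem 1.** *Let $B$ be the set of positive integers $n\le\min\{T,8h/\mu\}$ with $\beta_n<1/32$. On every instance, and simultaneously for all $q\ge0$, Algorithm 1 satisfies*
$$
R_{T,q}\le C_q\,\frac{\mathrm{Reg}(T)+h}T+\frac{4\mu}T\sum_{n\in B}\varphi_q\Big(\frac8{\beta_n}\Big).
$$

### 3.1 Regret Analysis

For the analysis, run both components independently for $T$ steps. Algorithm 1 uses initial segments of these runs. Let $\tau$ be the first $n$ with $S_n\ge16h$, and put $\tau=T$ if there is none. The explorer is active in block $n$ exactly when $\tau\ge n$, and this event is independent of $\widehat\pi_n$.

Let $\overline\Delta_n=\mu-\mathbb E[f(\widetilde\pi_n)]$, which is the average of $\Delta_j$ over $j\in(n/2,n]$. Since the order within a block is uniform, every round $t$ of block $n$ satisfies
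$$
4(\mu-v_t)\le\Delta_n+3\overline\Delta_n+2\mu\,\mathbb P\{\tau\ge n\}, \tag{3}
$$
$$
4v_t\ge\max\big\{\mu-\overline\Delta_n,\ \mu\beta_n\mathbb P\{\tau\ge n\}\big\}. \tag{4}
$$
Lemma 2 bounds the total loss, and Lemma 3 bounds the value of each agent from below.

**Lemma 2.** $\sum_{t\le T}(\mu-v_t)\le9\,\mathrm{Reg}(T)+36h$.

*Proof.* Each $\Delta_j$ enters at most $j$ of the averages $\overline\Delta_n$, each time with weight at most $2/j$. Therefore $\sum_{n\le T}\overline\Delta_n\le2\,\mathrm{Reg}(T)$. By optional stopping,
$$
\mu\,\mathbb E[\tau]\le\mathbb E\sum_{n\le\tau}f(\pi_n)+\mathrm{Reg}(T)=\mathbb E[S_\tau]+\mathrm{Reg}(T).
$$
The sum $S_\tau$ is at most $16h$ plus its last term. In the bounded model, that term is at most $1$. In the sub-Gaussian model, it is at most $1+\max_{n\le T}|\xi_n|$, where the $\xi_n$ are the noise variables, and $\mathbb E\max_n|\xi_n|\le\sqrt T\le h$. Thus $\mathbb E[S_\tau]\le18h$. Summing (3) over the blocks completes the proof. ∎

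**Lemma 3.** *Let round $t$ lie in block $n$. If $n>8h/\mu$, then $v_t\ge\mu/8$. Otherwise $v_t\ge\mu\beta_n/8$.*

*Proof.* If $n>8h/\mu$, then (2) gives $\overline\Delta_n\le2\,\mathrm{Reg}(n)/n\le\mu/2$, and (4) applies.

For $n\le8h/\mu$, it suffices by (4) to show that $\mathbb P\{\tau<n\}\le1/2$. In the bounded model, $S_j$ is nondecreasing and $\mathbb E[S_n]\le8h$, so this follows from Markov's inequality. In the sub-Gaussian model, $\tau<n$ requires a partial sum of the noise to reach $8h$. By Doob's maximal inequality, this has probability at most $T/(64h^2)\le1/2$. ∎

### 3.2 Proof of Theorem 1

We bound the sum in Claim 1(a). If $v_t\ge\mu/256$, then (1) gives $\mu\,\varphi_q(\mu/v_t)\le256^{q+1}(\mu-v_t)$. By Lemma 2, these rounds contribute at most the first term of the theorem. By Lemma 3, every other round lies in a block $n\in B$ and satisfies $\mu/v_t\le8/\beta_n$. Each block has at most four rounds, which gives the second term. ∎

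**Corollary 4.** *Suppose that a fixed distribution on decisions has mean reward at least $\mu/\kappa$ on every instance. Then every base algorithm as above can be converted into an algorithm with*
$$
R_{T,q}\le C_q\,\frac{\mathrm{Reg}(T)+h\,\varphi_q(8\kappa)}T\qquad\text{for all }q\ge0.
$$
*In particular, if $\mathrm{Reg}(T)\le h$, the Nash regret is $O(h\log(2\kappa)/T)$.*

*Proof.* Let the explorer always recommend a draw from that distribution. Then $\beta_n\ge1/\kappa$ and $|B|\le8h/\mu$. ∎

**Remark 1.** Consider episodic reinforcement learning with $k$ actions, episodes of length $H$, and total reward in $[0,1]$. Each episode is one agent. Uniformly random actions follow an optimal deterministic policy with probability $k^{-H}$, so $\kappa=k^H$ is valid. Hence average regret guarantees for this setting, with any state space or function class, yield Nash regret guarantees that are larger by a factor $O(H\log k)$.

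## 4 Optimal Guarantees for Linear Bandits

Let $d\ge2$. The decisions, now called arms, form a compact set $\mathcal X$ that spans $\mathbb R^d$. The mean reward is $f(x)=\langle\theta,x\rangle$ for an unknown $\theta$. As before, $0\le f\le\mu\le1$ on $\mathcal X$. Write $L=\log(2dT)$.

**Theorem 2.** *For every $\mathcal X$ and $T$ there is a single algorithm such that, for all $q\ge0$ and all instances,*
$$
R_{T,q}\le C_q\Big(\frac{dL}{\sqrt T}+\frac{d^{\max\{2,q\}}L^{4q+6}}T\Big)\qquad\text{in the bounded model,}
$$
$$
R_{T,q}\le C_q\,\frac{d^{\max\{1,\,(q+3)/4,\,q/2\}}\,L^{2q+3}}{\sqrt T}\qquad\text{in the sub-Gaussian model.}
$$

The following lower bounds use standard instances. They are proved in Appendix B.

**Theorem 3.** *For all $d\ge2$, $T\ge1$ and $q\ge0$, and in each noise model, there is an arm set on which every algorithm has worst-case regret $R_{T,q}$ at least*
$$
c_q\min\Big\{1,\frac d{\sqrt T}+\frac{d^q}T\Big\}\ \ \text{(bounded)},\qquad c_q\min\Big\{1,\frac{d^{\max\{1,q/2\}}}{\sqrt T}\Big\}\ \ \text{(sub-Gaussian)}.
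$$

Regret never exceeds $1$, and $d^2/T\le d/\sqrt T$ when $T\ge d^2$. So in the bounded model the two theorems match, up to logarithms, for all $d$, $T$ and $q$.

### 4.1 A Short List of Candidate Arms

Let $K$ be the convex hull of $\mathcal X$, and let $x_0$ be its centroid within its affine hull. By the Kiefer–Wolfowitz theorem [LS20, Chapter 21], there is a finitely supported distribution $P_1$ on $\mathcal X$ whose second moment matrix $\Lambda_1$ satisfies $x^\top\Lambda_1^{-1}x\le d$ on $\mathcal X$. By Carathéodory's theorem, there is a finitely supported distribution $P_2$ on $\mathcal X$ with mean $x_0$. Set
$$
P=\tfrac12(P_1+P_2),\qquad\Lambda=\mathbb E_P[xx^\top],\qquad F=f/\mu,\qquad\alpha=\mathbb E_P[F].
$$
Then
$$
x^\top\Lambda^{-1}x\le2d\ \text{ on }\mathcal X,\qquad\alpha\ge\mathbb E_P[F^2]\ge\frac1{2d},\qquad f(x_0)\le2\alpha\mu. \tag{5}
$$
The first bound holds because $\Lambda\succeq\Lambda_1/2$. The second follows from $0\le F\le1$ and from Cauchy–Schwarz at an optimal arm, which gives $\mu^2\le2d\,\theta^\top\Lambda\theta$. The third follows from $f\ge0$.

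We need two facts from convex geometry. Let $Q\subset\mathbb R^m$ be a convex body with the origin in its interior. Write $M(Q)$ and $M^*(Q)$ for the averages, over the unit sphere, of its gauge and of its support function. Write $\mathcal N(A,Q)$ for the least number of translates of $Q$ that cover $A$, and $B_2$ for the Euclidean unit ball.

- *The $MM^*$ estimate* [BK25, Corollary 1.7 and (15)], whose bound on $M^*$ is due to [Mil15]. If the uniform distribution on $Q$ has mean zero and identity covariance, then $M(Q)M^*(Q)\le C\log^3(2m)$. No symmetry is assumed. (For $m=1$ the product equals $1$.)
- *Sudakov's inequality and its dual* [AGM15, Chapter 4]. For all $r>0$, we have $\log\mathcal N(Q,rB_2)\le CmM^*(Q)^2/r^2$. If $Q=-Q$, then also $\log\mathcal N(B_2,rQ)\le CmM(Q)^2/r^2$.

**Lemma 5.** *For each $a\in(0,1]$ there is a set $Z_a\subseteq\mathcal X$, depending only on $\mathcal X$ and $a$, such that $\log|Z_a|\le Cad\log^3(2d)$ and, on every instance,*
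$$
f(x_0)\le a\mu\quad\Longrightarrow\quad\max_{z\in Z_a}f(z)\ge\mu/2.
$$

*Proof.* Let $m\le d$ be the dimension of $K$. Choose coordinates on its affine hull so that $x_0$ is the origin and the uniform distribution on $K$ has identity covariance. Put $Q=K\cap(-K)$, and note that $M(Q)\le2M(K)$. For all $r,t>0$,
$$
\log\mathcal N(K,tQ)\le\log\mathcal N(K,rB_2)+\log\mathcal N(rB_2,tQ)\le Cm\Big(\frac{M^*(K)^2}{r^2}+\frac{r^2M(K)^2}{t^2}\Big).
$$
With $r^2=tM^*(K)/M(K)$, the right side is at most $Cd\log^3(2d)/t$. Take $t=1/(4a)$ and a minimal cover. Form $Z_a$ by choosing one arm from each translate that meets $\mathcal X$.

In the new coordinates, $f(y)=f(x_0)+\ell(y)$ with $\ell$ linear. Since $f\ge0$ on $K$ and $f(x_0)\le a\mu$, we have $\ell\ge-a\mu$ on $K$. Let $x^*$ be an optimal arm, and let $z\in Z_a$ be the arm chosen from a translate containing $x^*$. Then $z-x^*\in2tQ\subseteq2tK$, so
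$$f(z)=\mu+\ell(z-x^*)\ge\mu-2ta\mu=\mu/2.\qquad∎$$

### 4.2 The Explorer

The explorer is built from three procedures. Each has a budget of $n$ probes, where $n\le T$ is a power of two, and returns one arm. The *value* of a procedure is the expectation of $F$ at that arm.

- **Sample** returns a draw from $P$ and uses its probes arbitrarily. Its value is $\alpha$.
- **Screen**$(m)$ draws $m$ arms independently from $P$ and pulls each $n/m$ times. It returns the one with the largest empirical mean.
- **Regress**$(m,a,b)$ draws $x_1,\dots,x_m$ independently from $P$ and pulls each $n/m$ times. Let $\overline Y_i$ be the empirical mean for $x_i$, and put $Y_i=\min\{\overline Y_i,b\}$. Split the indices into $\lceil8\log(2|Z_a|)\rceil$ equal groups, discarding the remainder. For each $z\in Z_a$, average $z^\top\Lambda^{-1}x_iY_i$ within each group and take the median of these averages. Return the $z$ with the largest median, or any arm if the groups are empty.

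The parameters range over powers of two, with $1\le m\le n$, $\frac1{2d}\le a\le1$ and $\frac1n\le b\le4$. We also allow $b=\infty$. There are $O(L^3)$ choices in all.

> **Algorithm 2: Linear Explorer**
>
> Work in epochs with budgets $n=1,2,4,\dots$. In each epoch, run one of the following, each with probability $1/4$:
>
> 1. Sample.
> 2. Screen, with a uniformly random parameter.
> 3. Regress, with uniformly random parameters.
> 4. Regress$(n,1,\infty)$.
>
> At each step, recommend the arm returned by the last completed epoch. At the first step, recommend a draw from $P$.

The next two lemmas are concentration estimates. Their proofs are in Appendix A.

**Lemma 6.** *Let $s\in(0,1]$, and suppose that $P\{F\ge s\}\ge\rho$ and $n/m\ge C\nu L/s^2$. Then Screen$(m)$ has value at least $\frac s8\min\{1,m\rho\}$.*

**Lemma 7.** *In Regress$(m,a,b)$, define the bias $g(x)=f(x)-\mathbb E[Y_i\mid x_i=x]$. Suppose that*
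$$
f(x_0)\le a\mu,\qquad\mathbb E_P[g^2]\le\frac{\mu^2}{512d},\qquad\mathbb E[Y_i^2\mid x_i]\le w,\qquad m\ge C\Big(1+\frac{dw}{\mu^2}\Big)adL^3.
$$
*Then the procedure has value at least $1/8$.*

We now show that some procedure makes progress at every budget. For $1\le u\le d^2$, define
$$
\psi(u)=\frac{\sqrt u}d\ \ \text{(bounded)},\qquad\psi(u)=\max\Big\{\frac{\sqrt{\min\{u,d\}}}d,\ \frac u{d^2}\Big\}\ \ \text{(sub-Gaussian)}.
$$
Set $\psi(u)=1/d$ for $0\le u<1$.

**Lemma 8.** *There is an absolute constant $C_0\ge1$ such that the following holds whenever $1\le u\le d^2$ and $n\ge C_0\nu L^4u$.*

*(a) Some procedure with budget $n$ has value at least $c\,\psi(u)/L$.*

*(b) If $u=d^2$, then Regress$(n,1,\infty)$ has value at least $1/8$.*

*Proof.* When $m=n$ and $b=\infty$, the bias is zero. We may then take $w=\mu$ in the bounded model and $w=2$ in the sub-Gaussian model. Lemma 7 shows that
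$$
\text{Regress}(n,a,\infty)\text{ has value at least }1/8\quad\text{if }f(x_0)\le a\mu\text{ and }n\ge C\nu ad^2L^3. \tag{6}
$$
Taking $a=1$ proves (b).

For (a), we first aim for a value of at least $c\lambda/L$, where $\lambda=\sqrt u/d\in[1/d,1]$. If $\alpha\ge\lambda/4$, then Sample suffices. So assume that $\alpha<\lambda/4$. Let
$$\eta=\mathbb E_P\big[F^2\,\mathbf 1\{F>\lambda\}\big]$$
be the part of the second moment carried by arms above the target.

*Case 1: $\eta\ge1/(1024d)$.* The interval $(\lambda,1]$ is covered by at most $2L$ intervals $(s,2s]$ with $\lambda\le s<1$. For one of these values of $s$,
$$
\rho:=P\{F\ge s\}\ge\frac{c_1}{ds^2L},\qquad\text{and hence}\qquad\alpha\ge s\rho\ge\frac{c_1}{dsL}, \tag{7}
$$
where $c_1=2^{-13}$. If $us^2<1$, then (7) gives $\alpha\ge c_1\lambda/L$, and Sample suffices.

Otherwise, let $m$ be the power of two in $(us^2/2,us^2]$. Then $n/m\ge C_0\nu L^4/s^2$. By Lemma 6, Screen$(m)$ has value at least
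$$
\frac s8\min\Big\{1,\frac{c_1u}{2dL}\Big\}.
$$
If the minimum equals $1$, this is at least $\lambda/8$. If not, (7) shows that the product of the values of Screen$(m)$ and Sample is at least $c_1^2u/(16d^2L^2)$. One of the two values is therefore at least $c_1\lambda/(4L)$.

*Case 2: $\eta<1/(1024d)$.* By (5),
$$
\frac1{2d}\le\mathbb E_P[F^2]\le\lambda\alpha+\eta<\frac{\lambda^2}4+\frac1{1024d}.
$$
Thus $d\lambda^2>1$, that is, $u>d$. In particular, (a) is now proved for $u\le d$ in both models.

We continue Case 2 in the bounded model. The arms above the target carry little of the second moment, so clipping them will cause little bias. Choose powers of two
$$
a\in[\lambda/2,\lambda),\qquad b\in[2\lambda\mu,4\lambda\mu),\qquad m\in[C_1\lambda uL^3,\,2C_1\lambda uL^3),
$$
where $C_1$ is a large absolute constant. Take $C_0\ge40C_1$ and write $r=n/m$. Since $\nu=1/\mu$,
$$
r\lambda\mu\ge20L. \tag{8}
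$$
This also shows that $m\le n$ and $b\ge1/n$, so the parameters are admissible.

We check the hypotheses of Lemma 7. By (5), $f(x_0)\le2\alpha\mu\le a\mu$. Since $0\le Y_i\le b$, we may take $w=16\lambda^2\mu^2$. Because $d\lambda^2>1$, the number of sampled arms required is at most
$$
C(1+16d\lambda^2)\lambda dL^3\le17C\lambda^3d^2L^3=17C\lambda uL^3,
$$
which is at most $m$ when $C_1\ge17C$.

It remains to bound the bias $g(x)=\mathbb E[(\overline Y_i-b)_+\mid x_i=x]$. Always $0\le g(x)\le f(x)$. Suppose that $F(x)\le\lambda$. A single reward $X\in[0,1]$ from arm $x$ satisfies $\mathbb E[e^X]\le\exp((e-1)\lambda\mu)$. Using $y_+\le e^y$ and (8), we obtain
$$
g(x)\le\frac1r\,\mathbb E\big[e^{r(\overline Y_i-b)}\mid x_i=x\big]\le\frac1r\,e^{-(3-e)r\lambda\mu}\le\mu e^{-5L}\le\frac\mu{32d}.
$$
Consequently,
$$\mathbb E_P[g^2]\le\mu^2\eta+\frac{\mu^2}{1024d}\le\frac{\mu^2}{512d}.$$
Lemma 7 gives a value of at least $1/8\ge\lambda/8$. This proves (a) in the bounded model.

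Finally, consider the sub-Gaussian model with $u>d$. The result already proved, applied with $d$ in place of $u$, gives a value of at least $c/(L\sqrt d)$. For the other term of $\psi$, put $\lambda'=u/d^2$. If $\alpha\ge\lambda'/4$, use Sample. Otherwise let $a$ be the power of two in $[\lambda'/2,\lambda')$. Then $f(x_0)\le a\mu$ and $ad^2\le u$, so (6) gives a value of at least $1/8$. ∎

### 4.3 Proof of Theorem 2

For the base algorithm we take OFUL [APS11], in the coordinates where $\Lambda$ is the identity. There $\|\theta\|\le1$, $\|x\|^2\le2d$ on $\mathcal X$, and the means lie in $[0,1]$. Under these conditions, its expected cumulative regret with $1$-sub-Gaussian noise is at most $Cd\sqrt TL$ [LS20, Corollary 19.3]. We run Algorithm 1 with this bound as $h$, and with Algorithm 2 as the explorer. Nothing in this construction depends on $q$, on $\mu$, or on the noise model.

At step $n\ge2$, the last completed epoch has a budget greater than $n/4$. Put $n_0=4C_0\nu L^4$ and $u_n=n/n_0$. If $u_n\ge d^2$, then Lemma 8(b) gives $\beta_n\ge1/32$, so $n\notin B$.

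Each procedure is selected with probability at least $c/L^3$, and all values are nonnegative. By Lemma 8(a) when $u_n\ge1$, and by (5) when $u_n<1$,
$$
\beta_n\ge c\,\psi(u_n)/L^4\qquad\text{whenever }u_n<d^2.
$$
Since $\psi\ge1/d$, inequality (1) gives $\varphi_q(8/\beta_n)\le C_qL^{4q+1}\psi(u_n)^{-q}$. The function $\psi$ is nondecreasing, so
$$
\sum_{n\in B}\varphi_q\Big(\frac8{\beta_n}\Big)\le C_qL^{4q+1}n_0\int_0^{d^2}\psi(u)^{-q}\,du\le C_q\,\nu L^{4q+6}D,\qquad D:=\max_{1\le u\le d^2}u\,\psi(u)^{-q}.
$$
The last step bounds the integral by $D(1+2\log d)$. Theorem 1 now yields
$$
R_{T,q}\le C_q\Big(\frac{dL}{\sqrt T}+\frac{\mu\nu DL^{4q+6}}T\Big). \tag{9}
$$

The function $u\,\psi(u)^{-q}$ is piecewise a constant times a power of $u$. Its maximum is therefore attained at an endpoint of a piece.

In the bounded model, the endpoints are $1$ and $d^2$, so $D=d^{\max\{2,q\}}$. Since $\mu\nu=1$, inequality (9) is the first bound of the theorem.

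In the sub-Gaussian model, the endpoints are $1$, $d$, $d^{3/2}$ and $d^2$. They give $D=d^{\max\{2,(q+3)/2,q\}}$, and $\mu\nu=1/\mu$. If $\mu^2\le DL^{4q+6}/T$, we use $R_{T,q}\le\mu$. Otherwise we use (9). In both cases $R_{T,q}\le C_qL^{2q+3}\sqrt{D/T}$, which is the second bound. ∎

**Remark 2.** The two noise models separate in Case 2 of Lemma 8. With bounded rewards, an arm with a small mean also has a small variance. A small value of $\alpha$ then helps twice: it shortens the candidate list and it lowers the noise. With Gaussian noise, only the first saving is available.

## 5 Optimal Guarantees for Contextual Bandits

In each round, a context and a reward vector in $[0,1]^k$ are drawn jointly from an unknown law, independently of the past. The learner sees the context, chooses one of $k\ge2$ actions, and sees the reward of that action. The decisions form a class $\Pi$ of at most $N$ policies, which includes the $k$ constant policies.

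**Theorem 4.** *There is a single algorithm that satisfies, for all $q\ge0$,*
$$
R_{T,q}\le C_q\Big(\sqrt{\frac{k\log N}T}+\frac{k^{1+q}\log k\,\log N}T\Big).
$$
*Conversely, let $k\ge8$ and $\log N\ge C\log^2k$. For all $T$ and $q\ge0$, there is a class on which every algorithm has worst-case regret*
$$
R_{T,q}\ge c_q\min\Big\{1,\ \sqrt{\frac{k\log N}{T\log k}}+\frac{k^{1+q}\log N}{T\log k}\Big\}.
$$

*Proof of the upper bound.* For the base algorithm we take EXP4 [ACFS02], implemented by drawing a policy from its current weights. Its expected cumulative regret is at most $h=\sqrt{2Tk\log N}$ [LS20, Theorem 18.1].

The explorer probes a uniformly random constant policy. With probability $1/2$, it also recommends a uniformly random constant policy. A uniform action agrees with the optimal policy with probability $1/k$, so $\beta_n\ge1/(2k)$ for all $n$.

With the remaining probability, it recommends the policy with the highest score. The score of $\pi$ is the average, over past probes, of the reward times the indicator that $\pi$ would have taken the probed action. These terms are independent, lie in $[0,1]$, and have mean $f(\pi)/k\le\mu/k$. Suppose that $n\ge Ck\log N/\mu$. By Bernstein's inequality and a union bound, with probability at least $1/2$ all scores are within $\mu/(4k)$ of their means. The top policy then has mean reward at least $\mu/2$. Hence $\beta_n\ge1/8$.

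It follows that $|B|\le Ck\log N/\mu$. Theorem 1 and the bound $\varphi_q(16k)\le C_qk^q\log k$ complete the proof. ∎

The lower bound is proved in Appendix B. It shows that partial progress, which is always possible for linear bandits, can be impossible here. No learner does much better than a random action during the first $\Omega(k\log N/\log k)$ rounds.

**Remark 3.** Fix $q>0$ and take $T$ of order $k^{1+q}\log N/\log k$. The minimax average regret and Nash regret are then at most $k^{-q/2}$, up to powers of $\log k$, while the minimax value of $R_{T,q}$ is of constant order. So Nash welfare is the most egalitarian $p$-mean that is free in contextual bandits.

## 6 Conclusion and Future Work

The $p$-mean regret of a decision problem is bounded in terms of two quantities: its average regret, and the speed at which small fractions of the optimum can be secured. With bounded rewards, this yields the minimax rates of linear and contextual bandits for every $p\le1$, up to logarithms.

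One range remains open. For linear bandits with sub-Gaussian noise and $-3<p<-1$, our upper and lower bounds differ by as much as $d^{1/4}$. Closing the gap requires the optimal learning curve for fractions between $d^{-1/2}$ and $1$. Also, the lists $Z_a$ can be exponentially large, so Algorithm 2 is not computationally efficient in general. It would be useful to have an efficient version, to reduce the logarithmic factors, which grow with $q$, and to dispense with knowledge of $T$.

## Appendix A: Missing Proofs from Section 4.2

### A.1 Proof of Lemma 6

Some sampled arm has $F\ge s$ with probability at least $1-e^{-m\rho}\ge\frac12\min\{1,m\rho\}$. Condition on the sampled arms, and let $r=n/m$.

Each empirical mean deviates from its expectation by more than $s\mu/4$ with probability at most $2\exp(-crs^2/\nu)$. In the bounded model this is Bernstein's inequality, since every variance is at most $\mu$. In the other model it is the sub-Gaussian tail bound. Since $m\le T$ and $r\ge C\nu L/s^2$, with probability at least $1/2$ no such deviation occurs.

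On both events, the returned arm has $F\ge s/2$. As $F\ge0$ everywhere, the value is at least $\frac s8\min\{1,m\rho\}$. ∎

### A.2 Proof of Lemma 7

Fix $z\in Z_a$. The variables $U_i=z^\top\Lambda^{-1}x_iY_i$ are independent and identically distributed. By (5), $\mathbb E_P[(z^\top\Lambda^{-1}x)^2]=z^\top\Lambda^{-1}z\le2d$. Also, $\mathbb E_P[z^\top\Lambda^{-1}x\,f(x)]=f(z)$. Therefore
$$
|\mathbb E[U_i]-f(z)|\le\sqrt{2d\,\mathbb E_P[g^2]}\le\frac\mu{16},\qquad\mathbb E[U_i^2]\le2dw.
$$

By Lemma 5 and $ad\ge1/2$, the number $G$ of groups is $O(adL^3)$. So the hypothesis on $m$ makes each group nonempty and of size at least $2048dw/\mu^2$. By Chebyshev's inequality, a group average misses $\mathbb E[U_i]$ by more than $\mu/16$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}\le1/(2|Z_a|)$.

Thus, with probability at least $1/2$, the median for every $z\in Z_a$ is within $\mu/8$ of $f(z)$. By Lemma 5, the returned arm then has mean at least $\mu/2-\mu/4=\mu/4$. The value is therefore at least $1/8$. ∎

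## Appendix B: Lower Bounds

### B.1 Proof of Theorem 3

It suffices to prove the bound for each term separately.

*The term $d/\sqrt T$.* This is the usual hypercube argument [LS20, Chapter 24]. Let $\mathcal X=\{1\}\times\{\pm1\}^{d-1}$ and $\theta=(1/2,\varepsilon\sigma)$. Here $\sigma$ is a uniform sign vector and $\varepsilon=\min\{1/(4d),1/(8\sqrt T)\}$. Rewards are Bernoulli, with means in $[1/4,3/4]$, so these instances belong to both models.

Flipping one sign of $\sigma$ changes the law of the history by a Kullback–Leibler divergence of at most $64T\varepsilon^2/3\le1/3$. By Pinsker's inequality, the total variation distance is less than $1/2$. So in each round, each of the $d-1$ signs is chosen wrongly with probability at least $1/4$, at a cost of $2\varepsilon$. The average regret, and hence $R_{T,q}$, is at least $(d-1)\varepsilon/2$ for some $\sigma$.

*The term $d^q/T$ in the bounded model.* Let $\mathcal X$ be the standard basis. Some arm is pulled in the first round with probability at most $1/d$. Give that arm reward $1$ and all others reward $0$. Then apply Claim 1(b) with $n=1$ and $y=d$.

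*The term $d^{q/2}/\sqrt T$ in the sub-Gaussian model.* This rate is due to [SDC26]. We include a short proof that covers every horizon. We may assume that $d\ge18$, since the first bound covers smaller $d$.

Keep the standard basis, use standard Gaussian noise, and set $\mu^2=\min\{1,d^q/T\}$. Under $\mathbb P_i$, arm $i$ has mean $\mu$ and all other means are zero. Under $\mathbb P_0$, all means are zero. Let $\Gamma_{i,t}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds, and let $V_t=\sum_i\mathbb E_0[(\Gamma_{i,t}-1)^2]$. The ratios are martingales under $\mathbb P_0$, and only that of the pulled arm changes in a round. Hence
$$
V_t-V_{t-1}=(e^{\mu^2}-1)\,\mathbb E_0[\Gamma_{I_t,t-1}^2]\le4\mu^2(1+V_{t-1}).
$$
So $1+V_t\le e^{4\mu^2t}$. Let $n=\lceil\mu^{-2}\rceil$, which is at most $T$. For every $t\le n$,
$$
\sum_i\mathbb P_i\{I_t=i\}=\mathbb E_0[\Gamma_{I_t,t-1}]\le1+\sqrt{V_{t-1}}\le9.
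$$
For some $i$, the average of $v_1,\dots,v_n$ is therefore at most $9\mu/d$. Claim 1(b) gives $R_{T,q}\ge c_q\mu\min\{1,d^q/(\mu^2T)\}=c_q\mu$. ∎

### B.2 Proof of the Lower Bound in Theorem 4

Let $N'=N-k$, which is at least $N/2$. A context is a uniformly random map $x:[N']\to[k]$. Besides the constant policies, the class contains the policy $x\mapsto x(w)$ for each $w\in[N']$. A hidden index $w^*$ is drawn uniformly. The action $x(w^*)$ earns reward $1$, and all other actions earn $0$. Thus $\mu=1$. Call a round a *success* if its reward is $1$.

Given the history before round $t$, the index $w^*$ is uniform on the set $A_t$ of indices consistent with that history. The new context splits $A_t$ into $k$ classes. Call the round *balanced* if every class has size between $|A_t|/(2k)$ and $2|A_t|/k$. Set
$$
j=\Big\lfloor\frac{\log N'}{4\log(2k)}\Big\rfloor,\qquad n=\Big\lfloor\frac{kj}{16}\Big\rfloor.
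$$
The assumption on $N$ gives $j\ge\log k$ and $n\ge ck\log N/\log k$. Call round $t$ *regular* if rounds $1,\dots,t$ are balanced and fewer than $j$ successes precede it.

Let $t\le n$, and suppose that all earlier rounds are regular. At most $j$ of them were successes. Each success retained at least a fraction $1/(2k)$ of the indices, and each failure retained at least a fraction $1-2/k\ge e^{-4/k}$. Therefore
$$
|A_t|\ge N'(2k)^{-j}e^{-4n/k}\ge\sqrt{N'}.
$$
By Chernoff bounds, round $t$ is then unbalanced with conditional probability at most $2k\exp(-\sqrt{N'}/(8k))$. This is at most $1/(nk)$, by the assumption on $N$.

Given the history and its context, a regular round is a success with probability at most $2/k$, whichever action is played. So the probability that $j$ of the first $n$ rounds are regular successes is at most
$$
\binom nj\Big(\frac2k\Big)^j\le\Big(\frac e8\Big)^j\le\frac1k.
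$$
It follows that the first $n$ rounds are all regular except with probability $2/k$. Each of them is thus a success with probability at most $4/k$.

For some $w^*$, the average of $v_t$ over the first $\min\{n,T\}$ rounds is therefore at most $4/k$. Claim 1(b), with $y=k/4$, gives
$$
R_{T,q}\ge c_q\min\Big\{1,\frac{k^{1+q}\log N}{T\log k}\Big\}.
$$

If $T\le k\log N/\log k$, this is already a constant. For larger $T$, there is a class of at most $N'$ policies on which every algorithm has worst-case average regret $\Omega\big(\sqrt{k\log N'/(T\log k)}\big)$ [ADK+12]. That bound holds for learners that choose actions arbitrarily, so adding the constant policies preserves it. Since $R_{T,q}$ is at least the average regret, the harder of the two classes gives the stated bound. ∎
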